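# THE PRICE OF SMOOTHNESS IN MODIFIED LAGRANGIAN FUNCTION ALGORITHMS FOR CONVEX MINIMAX PROBLEMS WITH INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A modified Lagrangian function (MLF) algorithm reduces a minimax problem with $M$ component and constraint functions to a sequence of smooth unconstrained minimizations. We let the algorithm choose, at every step, any convex increasing function of these $M$ functions whose derivatives up to order $r$ obey the bounds satisfied by the exponential MLF with controlling parameter $t$. For convex problems with known optimal value, deterministic algorithms and $M\ge100N^2$, the least worst-case error after $N$ minimizations is $tN^{-2}$ for $r=2,3$, is $tN^{-(r+1)/(r-1)}$ for finite $r\ge4$, and is $tN^{-1}$ for $r=\infty$. These rates hold up to powers of $\log M$ and constants depending on $r$. Thus a Lipschitz Hessian is compatible with full acceleration, and each further derivative lowers the exponent.

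**AMS Subject Classification:** 90C47, 90C25, 90C60

**Key Words:** modified Lagrangian function algorithm, minimax problems, inequality constraints, smoothness, lower bounds

## 1. Introduction

The subject of this paper is the problem

$$\min\ F(x)=\max_{1\le i\le m}f_i(x)\qquad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,l,\tag{1}$$

where the $f_i$ and $g_j$ are smooth convex functions on $\mathbb R^n$. Following Polyak [11], He and Zhao [7] treat problems of this form by repeatedly minimizing

$$G(x,u,v,z,t)=t\Big(\sum_{i=1}^m u_ie^{(f_i(x)-z)/t}+\sum_{j=1}^l v_je^{g_j(x)/t}\Big),\tag{2}$$

with $t>0$. They point to two merits of (2). It is as smooth as the data, and the multipliers $u,v$ remove the need for a very small $t$. We ask how fast an algorithm with these two merits can be, when both the update rule and the function (2) may be replaced.

Let $z^*$ be the optimal value of (1), let $M=m+l\ge2$, and put

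$$h=(f_1-z^*,\dots,f_m-z^*,g_1,\dots,g_l).$$

The *error* of a point $x$ is $\max_ih_i(x)$. It measures both suboptimality and infeasibility. For $2\le r\le\infty$, let $\mathcal G_r(t)$ consist of all convex $C^r$ functions $\Psi:\mathbb R^M\to\mathbb R$ such that, at every $y$,

$$\nabla\Psi(y)\in\mathbb R^M_+\setminus\{0\},\qquad \|D^k\Psi(y)\|\le t^{1-k}\|\nabla\Psi(y)\|_1\quad(2\le k\le r).\tag{3}$$

Norms of derivatives are taken with respect to $\ell_\infty$, the norm in which the error is measured. We call $\Psi(h(x))$ an *MLF of order $r$*. The function (2) satisfies (3) with equality for every $k$.

An *algorithm of order $r$* knows $n,m,l$ and $z^*$. At step $k$ it chooses any $\Psi_k\in\mathcal G_r(t)$, using all earlier information. It receives a minimizer $x^k$ of $\Psi_k(h(x))$, if one exists, together with the values and all available derivatives of the $h_i$ at $x^k$. After $N$ steps it returns any point. Let $E_r(N)$ be the least worst-case error of a deterministic algorithm of order $r$, over the convex problems specified by conditions (a) and (b) of Section 2.

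Put $L=\log\frac{M}{32N^2}$ and $\Lambda=1+\log(MN)$. We prove that for $M\ge100N^2$,

$$\frac{t\min\{N,L\}}{3072\,N^2}\le E_2(N)\le\frac{4t\log M}{N^2},\tag{4}$$

$$\frac{t}{64}\,N^{-\frac{r+1}{r-1}}\le E_r(N)\le C_r\,t\,\Lambda^6N^{-\frac{r+1}{r-1}}\qquad(3\le r<\infty),\tag{5}$$

$$\frac{tL}{24\,N}\le E_\infty(N)\le\frac{t\log M}{N}.\tag{6}$$

The upper bounds hold for all $M$ and $N$. The lower bounds hold already for strongly convex $C^\infty$ problems with a nondegenerate solution. The main result is (5).

The $1/N$ rate of exponential multiplier methods is classical; see Tseng and Bertsekas [15] for the method, and Chen and Teboulle [4] and Yan and He [17] for rates. Güler [5] accelerated the Euclidean proximal method. Yan and He [17] accelerated Bregman multiplier methods under a triangle scaling condition, which the entropy does not satisfy uniformly. The upper bound in (4) is a reformulation of the accelerated schemes of Auslender and Teboulle [3] and Tseng [14]. We claim no novelty for the upper bounds in (4) and (6).

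The closest lower bound is due to Aguirre and Ostrovskii [1]. They show that deterministic first-order methods cannot beat $1/N$ for entropy-smooth functions on a simplex of dimension at least a constant times $N^2$. Like them, we use shifted affine pieces and a resisting oracle, in the manner of Nemirovsky and Yudin [10] and Guzmán and Nemirovski [6]. Their geometry is fixed in advance, whereas here the algorithm designs a new MLF at each step. Samakhoana and Grimmer [13] bound the accuracy of a single smoothing of the maximum. To our knowledge, the dependence of the optimal rate on the order of smoothness of the MLF has not been determined before.

Section 2 gives the properties of the MLFs and describes two algorithms. Section 3 proves the upper bounds, and Section 4 the lower bounds.

The following notation is used throughout.

$$\begin{aligned}
\Delta&=\{p\in\mathbb R^M_+\mid \textstyle\sum_ip_i=1\}, & \mathbf 1&=(1,\dots,1)^T,\\
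H(p)&=-\textstyle\sum_ip_i\log p_i, & \mathrm{KL}(p,w)&=\textstyle\sum_ip_i\log(p_i/w_i),\\
p_\Psi(y)&=\nabla\Psi(y)/\|\nabla\Psi(y)\|_1, & d(U)&=\inf_x\langle U,h(x)\rangle\quad(U\in\mathbb R^M_+).
\end{aligned}$$

The unit vectors of $\mathbb R^M$ are $e_1,\dots,e_M$. Inequalities, roots and minima of vectors are taken componentwise.

## 2. The Properties of Smooth MLFs and the MLF Algorithms

We use the following conditions.

(a) The $f_i$ and $g_j$ are convex and continuously differentiable, and (1) has a solution $x^*$.

(b) For every $w\in\mathbb R^M$ with positive entries, $\langle w,h(x)\rangle$ has bounded level sets.

(c) The $f_i$ and $g_j$ are strongly convex and $C^\infty$. All of them are active at $x^*$, with positive Kuhn–Tucker multipliers, and the vectors $(\nabla f_i(x^*),-1)$, $(\nabla g_j(x^*),0)$ are linearly independent.

The upper bounds use (a) and (b). The examples in Section 4 also satisfy (c), and hence the second order sufficient condition. In [7], independence is required of the active gradients themselves. That is incompatible with the Kuhn–Tucker equation, so (c) uses the standard form for minimax problems.

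A function $\Psi$ belongs to $\mathcal G_r(t)$ exactly when $\Psi(t\,\cdot)$ belongs to $\mathcal G_r(1)$. After replacing $h$ by $h/t$, we may therefore take $t=1$ in all algorithms and proofs.

**Lemma 1.** *(i) For $s\in\mathbb R$ and $|a|\le1$,*

$$\log\cosh s\ge as-a^2,\qquad s\tanh s-\log\cosh s\ge\tfrac12\tanh^2s.$$

*(ii) Let $p,w\in\Delta$ with $w>0$. Each of the numbers*

$$\|\sqrt p-\sqrt w\|_2^2,\qquad\sum_i(p_i-2w_i)_+,\qquad\frac14\sum_i\frac{(\min\{p_i,2w_i\}-w_i)^2}{w_i}$$

*is at most $\mathrm{KL}(p,w)$. Moreover, $\log\sum_iw_ie^{y_i}\ge\langle p,y\rangle-\mathrm{KL}(p,w)$ for all $y$.*

*Proof.* The conjugate of $\log\cosh$ at $a$ is $\frac12[(1+a)\log(1+a)+(1-a)\log(1-a)]\le a^2$. The second inequality in (i) follows by differentiation, since $s\ge\tanh s$ for $s\ge0$.

For (ii), write $\mathrm{KL}(p,w)=\sum_iw_i\kappa(p_i/w_i)$ with $\kappa(s)=s\log s-s+1\ge0$. The inequality $\log\sqrt s\ge1-1/\sqrt s$ gives $\kappa(s)\ge(\sqrt s-1)^2$. The tangent at $s=e$ gives $\kappa(s)\ge s-2$. Since $\kappa''\ge1/2$ on $(0,2]$ and $\kappa$ increases beyond $2$, we have $\kappa(s)\ge(\min\{s,2\}-1)^2/4$. The last assertion is Jensen's inequality. □

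**Proposition 1.** *The function (2), with nonnegative multipliers that are not all zero and with controlling parameter at least $t$, has the form $\Psi(h(x))$ with $\Psi\in\mathcal G_\infty(t)$. Every $\Psi\in\mathcal G_2(1)$ satisfies*

$$e^{-\|y\|_\infty}\le\frac{\|\nabla\Psi(y)\|_1}{\|\nabla\Psi(0)\|_1}\le e^{\|y\|_\infty},\qquad\|p_\Psi(y)-p_\Psi(y')\|_1\le2\|y-y'\|_\infty.\tag{7}$$

*Proof.* With parameter $t'\ge t$, the function (2) comes from $\Psi(y)=t'\sum_iw_ie^{y_i/t'}$ for some $w\ge0$. For this function, $\|D^k\Psi\|=(t')^{1-k}\|\nabla\Psi\|_1$.

For (7), put $\sigma=\|\nabla\Psi\|_1=D\Psi[\mathbf 1]$. By (3), $|D\sigma[\xi]|\le\sigma\|\xi\|_\infty$. Hence the derivative of $\nabla\Psi/\sigma$ in the direction $\xi$ has $\ell_1$ norm at most $2\|\xi\|_\infty$. Integration gives both estimates. □

**Proposition 2.** *Assume (a) and (b). Then $d\le0$. If $\Psi\in\mathcal G_2(1)$ and $\nabla\Psi(0)>0$, then $\Psi(h(x))$ has a minimizer. For any minimizer $x$ and $y=h(x)$,*

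$$d(\nabla\Psi(y))=\langle\nabla\Psi(y),y\rangle\ge\Psi(y)-\Psi(0).\tag{8}$$

*Proof.* The first claim follows from $h(x^*)\le0$. Existence follows from (b) and $\Psi(h)\ge\Psi(0)+\langle\nabla\Psi(0),h\rangle$. At a minimizer, $\sum_i\partial_i\Psi(y)\nabla h_i(x)=0$, so $x$ also minimizes the convex function $\langle\nabla\Psi(y),h(\cdot)\rangle$. The inequality in (8) is the convexity of $\Psi$. □

We now construct the MLF for $3\le r<\infty$. Let $N\ge\max\{4,2\log M\}$. The derivatives of $y\mapsto\log(1+\sum_ie^{y_i})$ are joint cumulants of bounded random variables. So there is $c_r\ge1$, independent of $M$, that bounds the norms of its derivatives of orders $2,\dots,r$ and also bounds $|\tanh^{(k)}|$ for $1\le k<r$. Put

$$K=4c_r,\qquad\beta=\frac{2\log M}{N}\le1,\qquad\tau_0=KN^{-2/(r-1)}.$$

Given $u\in\Delta$, $X\in\mathbb R^M_+$ and a positive $w\in\Delta$, set

$$V=w+\frac X2,\qquad q=\sum_i\frac{w_i^2}{V_i},\qquad\tau=\tau_0\big(40\Lambda^2+N(q+\beta)\big),\tag{9}$$

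and define

$$\Psi(y)=\langle u+X+w,y\rangle+\tau\sum_i\frac{V_i^2}{w_i}\log\cosh\frac{w_iy_i}{\tau V_i}+\beta\tau\log\Big(1+\sum_ie^{y_i/\tau}\Big).\tag{10}$$

The first two terms combine an ordinary Lagrangian with Polyak's log-sigmoid function [12], using a separate parameter $\tau V_i/w_i$ for each index. Where much multiplier mass $X_i$ has accumulated, that parameter is large and the higher derivatives are small. The last term has the small weight $\beta$ and handles indices whose multipliers must grow suddenly.

**Proposition 3.** *The function (10) belongs to $\mathcal G_r(1)$, and $\nabla\Psi(y)\ge u+X/2$ for all $y$.*

*Proof.* The function is convex, and

$$\partial_i\Psi(y)=u_i+\frac{X_i}2+V_i\Big(1+\tanh\frac{w_iy_i}{\tau V_i}\Big)+\frac{\beta e^{y_i/\tau}}{1+\sum_je^{y_j/\tau}}.\tag{11}$$

Thus $\|\nabla\Psi\|_1\ge1+\|X\|_1/2=\|V\|_1\ge1/q$, the last step by the Cauchy–Schwarz inequality. For $1\le k\le r-1$ it follows that

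$$\frac{\|D^{k+1}\Psi\|}{\|\nabla\Psi\|_1}\le\frac{c_r\,q}{\tau^k}\Big(\sum_iV_i\Big(\frac{w_i}{V_i}\Big)^k+\beta\Big).\tag{12}$$

Put $\bar q=q+\beta$. Since $w\le V$, we have $\bar q\le2$.

For $k=1$, the sum in (12) equals $1$. Also $\tau\ge\tau_0Nq\ge Kq$, because $r\ge3$. So the ratio is at most $2c_r/K<1$.

For $k\ge2$, the sum is at most $q$, and $\tau\ge\tau_0(1+N\bar q)\ge K\bar q^{\,2/(r-1)}$. So the ratio is at most $c_rK^{-k}\bar q^{\,2-2k/(r-1)}\le4c_r/K=1$. □

We can now state the algorithms. The first covers the two extreme orders.

**Algorithm 1** ($r=2$ or $r=\infty$).

*Step 1.* Set $w^1=\mathbf 1/M$, $U^1=0$ and $k=1$.

*Step 2.* If $r=\infty$, put $\theta_k=1$ and $\Psi_k(y)=\sum_iw^k_ie^{y_i}$. If $r=2$, put $\theta_k=k/2$ and

$$\Psi_k(y)=\langle U^k,y\rangle+2\log\sum_iw_i^ke^{\theta_ky_i}.$$

Find a minimizer $x^k$ of $\Psi_k(h(x))$ and put $y^k=h(x^k)$.

*Step 3.* Set $w_i^{k+1}=w_i^ke^{\theta_ky_i^k}/\sum_jw_j^ke^{\theta_ky_j^k}$ and $U^{k+1}=\nabla\Psi_k(y^k)$.

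*Step 4.* If $k=N$, return $\sum_s\theta_sx^s/\sum_s\theta_s$. Otherwise increase $k$ by one and go to Step 2.

The second algorithm selects multipliers by maximum entropy, as in totally corrective boosting [16]. It also uses the fact that centres of nested sets usually move little, an idea behind the accelerated methods of Loginov et al. [8] and Martínez-Rubio et al. [9].

**Algorithm 2** ($3\le r<\infty$).

*Step 1.* Choose $\epsilon>0$. Set $w^0=\mathbf 1/M$, $X=0$ and $k=1$. Leave $u$ undefined.

*Step 2.* Put $w=w^{k-1}$. If $u$ is undefined, take $\Psi_k(y)=\sum_iw_ie^{y_i}$. Otherwise let $\Psi_k$ be the function (10). Find a minimizer $x^k$ of $\Psi_k(h(x))$ and put $y^k=h(x^k)$.

*Step 3.* If $\sum_{s\le k}\lambda_sy^s\le\epsilon\mathbf 1$ for some probability vector $\lambda$, stop and return $\sum_s\lambda_sx^s$. Otherwise let $w^k$ maximize $H$ over

$$P_k=\{p\in\Delta\mid\langle p,y^s\rangle\ge\epsilon,\ s=1,\dots,k\}.$$

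*Step 4.* Call the step *accepted* if $\mathrm{KL}(w^k,w^{k-1})\le\beta$. At the first accepted step, set $u=p_{\Psi_k}(y^k)$. At each later accepted step, replace $X$ by $\nabla\Psi_k(y^k)-u$.

*Step 5.* Increase $k$ by one and go to Step 2.

**Remark 1.** Suppose Step 3 does not stop. By the minimax theorem, some $p\in\Delta$ satisfies all the inequalities defining $P_k$ strictly. Then $P_k$ contains a positive vector, and so $w^k>0$. Proposition 3 shows that $X$ stays nonnegative. Hence the algorithm is well defined and has order $r$.

## 3. Convergence Results

**Lemma 2.** *Suppose Algorithm 2 does not stop during its first $N$ steps. Then more than $N/2$ of them are accepted, and $\hat w_i=\max_{0\le k\le N}w_i^k$ satisfies $\sum_i\hat w_i\le9\Lambda^3$.*

*Proof.* Put $P_0=\Delta$. For $k\le s$ we have $w^s\in P_k$, so the optimality condition for $w^k$ gives

$$\mathrm{KL}(w^s,w^k)\le H(w^k)-H(w^s).\tag{13}$$

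The total decrease of $H$ is at most $\log M=N\beta/2$. Therefore fewer than $N/2$ steps are rejected.

The second claim follows by the dyadic argument of Rademacher and Menshov. Let $j=\lceil\log_2N\rceil$, and extend the sequence to the index $2^j$ by repeating its last term. Each interval $[0,k]$ is a union of dyadic intervals, with at most one of each of the $j+1$ possible lengths.

Fix one length. By (13) and Lemma 1(ii), the squared Euclidean norms of the increments of $\sqrt w$ over the dyadic intervals of that length sum to at most $\log M$. So the componentwise maximum of their absolute values has norm at most $\sqrt{\log M}$. Summing over the lengths and using $j+1\le2\Lambda$, we get

$$\|\sqrt{\hat w}\|_2\le1+(j+1)\sqrt{\log M}\le3\Lambda^{3/2}.\qquad\square$$

**Theorem 1.** *Assume (a) and (b). Then the upper bounds in (4), (5) and (6) hold for all $M\ge2$ and $N\ge1$, with $C_r=5000K$.*

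*Proof.* We first treat Algorithm 1. Put $Z_k=\sum_iw_i^ke^{\theta_ky_i^k}$.

If $r=\infty$, then $Z_k=\Psi_k(y^k)\le\Psi_k(h(x^*))\le1$. If $r=2$, then $\|\nabla\Psi_k\|_1=k(k+1)/2$ and $\|D^2\Psi_k\|\le k^2/2$, so $\Psi_k\in\mathcal G_2(1)$. In this case (8) gives $d(U^{k+1})\ge d(U^k)+2\log Z_k$, while $d(U^1)=0$ and $d\le0$. In both cases,

$$1\ge\prod_{k=1}^NZ_k=\frac1M\sum_i\exp\Big(\sum_k\theta_ky_i^k\Big).$$

By convexity, the error of the output is at most $\log M/\sum_k\theta_k$. This proves the upper bounds in (4) and (6).

Now let $3\le r<\infty$. If $N<\max\{4,2\log M\}$, then $N\le4\Lambda$, and (6) gives $E_r(N)\le4\Lambda^2/N^2$, which suffices. Otherwise run Algorithm 2 with

$$\epsilon=5000\,\Lambda^6\tau_0/N.$$

If it stops within $N$ steps, its output has error at most $\epsilon$ by convexity. Suppose it does not stop. We derive a contradiction.

*The first accepted step.* Write $w,w',y$ for $w^{k-1},w^k,y^k$. By (8), Lemma 1(ii) and $w'\in P_k$,

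$$d(u)=\langle u,y\rangle=\log\sum_iw_ie^{y_i}+\mathrm{KL}(u,w)\ge\langle w',y\rangle-\beta\ge-\beta.\tag{14}$$

*A later accepted step.* Keep the same notation, and decompose

$$w'=w+\delta+\rho,\qquad\delta=\min\{w',2w\}-w,\qquad\rho=(w'-2w)_+.$$

Then $|\delta_i|\le w_i\le V_i$. By Lemma 1(ii), $\sum_i\delta_i^2/w_i\le4\beta$ and $\|\rho\|_1\le\beta$.

Apply Lemma 1(i) with $a=\delta_i/V_i$. It shows that the second term of (10) is at least $\langle\delta,y\rangle-4\beta\tau$. The third term is at least $\beta\max\{0,\max_iy_i\}\ge\langle\rho,y\rangle$. Therefore

$$\Psi(y)\ge\langle u+X+w',y\rangle-4\beta\tau\ge d(u+X)+\epsilon-4\beta\tau.\tag{15}$$

Let $X'$ be the updated value of $X$, and put

$$b_i=\frac{V_i^2}{w_i}\tanh^2\frac{w_iy_i}{\tau V_i}.$$

Use the second inequality of Lemma 1(i) on the second term of (10), and convexity on the third term. This gives

$$d(u+X')=\langle\nabla\Psi(y),y\rangle\ge\Psi(y)+\frac\tau2\|b\|_1-\beta\tau\log(M+1).$$

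Since $\beta(4+\log(M+1))\le10\Lambda^2/N$, we conclude from (15) that

$$d(u+X')\ge d(u+X)+\epsilon+\frac\tau2\|b\|_1-\frac{10\Lambda^2\tau}N.\tag{16}$$

Also, by (11),

$$X_i'\ge X_i+w_i-\sqrt{w_ib_i}\ge X_i+\tfrac12(w_i-b_i).\tag{17}$$

Thus $b$ measures a possible loss of accumulated multiplier mass, and (16) shows that any such loss is paid for by a gain in $d$.

*The sum of the numbers $q$.* Number the later accepted steps $s=1,\dots,J$, and write $w(s),b(s),V(s),q(s),\tau(s)$ for their data. By Lemma 2, $J\ge N/2-1\ge N/4$. Put

$$S_i(s)=\sum_{s'\le s}w_i(s'),\qquad B_i=\sum_sb_i(s),\qquad B=\sum_iB_i.$$

By (17), $V_i(s)\ge(S_i(s)-B_i)/4$.

Fix $i$. The steps with $S_i(s)\le2B_i+\hat w_i$ form an initial segment. Since $w_i\le V_i$, they contribute at most $2B_i+\hat w_i$ to $\sum_sw_i(s)^2/V_i(s)$. At the remaining steps, $V_i(s)\ge S_i(s)/8$ and $\hat w_i<S_i(s)\le N\hat w_i$. Their contribution is therefore at most

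$$8\hat w_i\sum\frac{w_i(s)}{S_i(s)}\le8\hat w_i(1+\log N).$$

Summing over $i$ and applying Lemma 2 yields

$$\sum_sq(s)\le2B+81\Lambda^4.\tag{18}$$

*The contradiction.* By (9) and (18),

$$\frac1N\sum_s\tau(s)\le\tau_0\big(40\Lambda^2+2B+81\Lambda^4+2\Lambda\big)\le\tau_0(2B+123\Lambda^4).$$

Moreover, each $\tau(s)$ is at least $40\Lambda^2\tau_0$. Sum (16) over $s$, and use (14) and $d\le0$:

$$0\ge-\beta+J\epsilon+20\Lambda^2\tau_0B-10\Lambda^2\tau_0(2B+123\Lambda^4).$$

The terms containing $B$ cancel. Since $\beta\le2\Lambda\tau_0$, we obtain $J\epsilon\le1232\Lambda^6\tau_0$. But $J\epsilon\ge1250\Lambda^6\tau_0$, a contradiction. □

**Remark 2.** Knowledge of $z^*$ can be removed at a logarithmic cost. The proof used only $h(x^*)\le0$, so it remains valid when $z^*$ is replaced by any estimate $z\ge z^*$. The classes $\mathcal G_r(t)$ are invariant under translations. A run at level $z$ therefore either finds a point with $F\le z+\epsilon$ and all $g_j\le\epsilon$, or certifies that $z<z^*$. If $z^*$ lies in a known interval of length $D$, bisection gives error $2\epsilon$ after $O(\log(2+D/\epsilon))$ runs.

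## 4. Lower Bound Results

The first lemma turns a game with vectors into a regular instance of (1).

**Lemma 3.** *Let $0<\gamma\le\alpha$. Suppose there is a rule which, after seeing $\Psi_1,\dots,\Psi_k\in\mathcal G_r(1)$, selects $a^k\in\mathbb R^M$ with $\|a^k\|_\infty\le\alpha$. Put $a^{N+1}=0$, and suppose that the following always hold.*

*(A) For $k<s\le N+1$ and $y\in\operatorname{conv}\{a^1,\dots,a^k\}+[-\alpha,\alpha]\mathbf 1$,*

$$\langle a^k-a^s,p_{\Psi_k}(y)\rangle\le\frac{\gamma}{16N}.$$

*(B) Some $p\in\Delta$ satisfies $\langle a^k,p\rangle\ge\gamma$ for all $k\le N$.*

*Then every deterministic $N$-step algorithm of order $r$ has error at least $\gamma/4$ on some problem with $n=M+1$ and $z^*=0$ that satisfies (a)–(c). The decomposition $M=m+l$, $m\ge1$, may be prescribed.*

*Proof.* Put $\pi=\gamma/(16N)$ and $\delta_k=-2(N+1-k)\pi$, so that $|\delta_k|\le\gamma/8$. Fix $\mu>0$ with

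$$(12\alpha+2)\mu<\pi,\qquad(2+\gamma^2)\mu\le\gamma/8.$$

*A family of problems.* Let $\zeta_1,\zeta_2,\dots$ be independent random variables with a common even $C^\infty$ density supported in $[-\frac12,\frac12]$. For a finite list $b$ of reals, put $S(b)=\mathbb E\min_s(b_s+\mu\zeta_s)$. This function is concave and $C^\infty$, has bounded Hessian, and satisfies

$$\min b-\mu/2\le S(b)\le\min b.$$

Its gradient is a probability vector. An entry that exceeds another entry by more than $\mu$ can be deleted without changing $S$ nearby.

Given affine functions $\ell_1,\dots,\ell_k$ of $(p,\omega)\in\mathbb R^M\times\mathbb R$, define

$$\varphi(p,\omega)=S(\ell_1,\dots,\ell_k)-\frac\mu2(\|p\|_2^2+\omega^2),$$

$$\Phi(x)=\max_{p,\omega}\{\varphi(p,\omega)-\langle(p,\omega),x\rangle\},\qquad h_i(x)=x_i+\Phi(x),\quad i=1,\dots,M.\tag{19}$$

The map $\nabla\varphi$ is a diffeomorphism of $\mathbb R^{M+1}$, and

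$$\nabla\Phi(x)=-(p,\omega)\iff x=\nabla\varphi(p,\omega).\tag{20}$$

Hence the $h_i$ are $C^\infty$ and strongly convex. Their restrictions to a small neighbourhood of $\nabla\varphi(p,\omega)$ are determined by $\varphi$ near $(p,\omega)$. For $\Psi\in\mathcal G_r(1)$, the function $\Psi\circ h$ has at each point a strongly convex minorant touching it there, so it has exactly one minimizer.

*The answers.* When the algorithm chooses $\Psi_k$, select $a^k$ and set $\ell_k(p,\omega)=\langle a^k,p\rangle+\delta_k$. Answer according to the functions (19) built from $\ell_1,\dots,\ell_k$. Let $x^k$ be the minimizer, $y^k=h(x^k)$ and $p^k=p_{\Psi_k}(y^k)$.

Stationarity says that $\nabla\Phi(x^k)=-(p^k,0)$. Let $\lambda$ be the gradient of $S$ at the list $(\ell_s(p^k,0))_{s\le k}$. By (20),

$$x^k=\Big(\sum_s\lambda_sa^s-\mu p^k,\ 0\Big),\qquad\Phi(x^k)=\sum_s\lambda_s\delta_s+\Big(S-\sum_s\lambda_s\ell_s\Big)+\frac\mu2\|p^k\|_2^2.$$

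The term in parentheses in the second formula lies in $[-3\mu/2,0]$. Thus $y^k$ is within $3\mu$ of $\sum_s\lambda_s(a^s+\delta_s\mathbf 1)$ in the $\ell_\infty$ norm. Condition (A) and (7) now give

$$\langle a^k-a^s,p^k\rangle\le\pi+12\alpha\mu\qquad(k<s\le N+1).\tag{21}$$

*The final problem.* Let $\hat x$ be the output of the algorithm. Choose $\varsigma\in\{-1,1\}$ with $\varsigma\hat x_{M+1}\le0$. By (B), there is a positive $\bar p\in\Delta$ with $\langle a^k,\bar p\rangle\ge\gamma/2$ for all $k\le N$. Put

$$\ell_{N+1}(p,\omega)=\varsigma\omega+\mu\langle\bar p,p\rangle-\frac\mu2\|\bar p\|_2^2.$$

From now on, let (19) be built from all $N+1$ affine functions. Take $f_i=h_i$ and $g_j=h_{m+j}$.

For $k<s\le N+1$, (21) yields

$$\ell_s(p^k,0)-\ell_k(p^k,0)\ge2\pi-(\pi+12\alpha\mu)-\mu/2>\mu.$$

So the later affine functions do not affect $\varphi$ near $(p^k,0)$. The final $h$ agrees near $x^k$ with the functions used at step $k$, and $x^k$ is still the minimizer. All the answers are therefore correct for the final problem.

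*Regularity.* We have $\ell_k(\bar p,0)\ge3\gamma/8$ for $k\le N$, and $\ell_{N+1}(\bar p,0)\le\mu/2$. Hence, near $(\bar p,0)$,

$$\varphi(p,\omega)=\varsigma\omega-\frac\mu2\big(\|p-\bar p\|_2^2+\omega^2\big).$$

At $x^*=(0,\varsigma)$, (20) gives $h(x^*)=0$ and $\nabla h_i(x^*)=(e_i-\bar p,0)$. Thus $x^*$ is a Kuhn–Tucker point with the positive multipliers $\bar p/\sum_{i\le m}\bar p_i$, and $z^*=0$.

If $\sum_ic_i\nabla h_i(x^*)=0$, then $c$ is a multiple of $\bar p$. If also $\sum_{i\le m}c_i=0$, then $c=0$. This proves (c), and (a) and (b) follow.

*The error.* Taking $(p,\omega)=(\bar p,\varsigma\gamma)$ in (19), we get

$$\max_ih_i(\hat x)\ge\langle\bar p,h(\hat x)\rangle\ge\varphi(\bar p,\varsigma\gamma)-\varsigma\gamma\hat x_{M+1}\ge\frac{3\gamma}8-\frac\mu2-\frac\mu2(1+\gamma^2)\ge\frac\gamma4.\qquad\square$$

The next lemma is where the order of smoothness enters. It finds an index whose multiplier stays small on a whole $\ell_1$ ball, whatever the MLF. The averaging over signs is the device familiar from Littlewood's inequality for bilinear forms. Put $e_0=\mathbf 1$.

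**Lemma 4.** *Let $\Psi\in\mathcal G_r(1)$, $R>0$, and let $I\subset\{1,\dots,M\}$ have at least $M/2$ elements. There is $i\in I$ such that, for all $y=\sum_{a=0}^Mc_ae_a$ with $\sum_a|c_a|\le R$,*

$$(p_\Psi(y))_i\le\frac{2e^{3R}}M+\frac{e^{2R}R^{r-1}}{(r-1)!}.\tag{22}$$

*For $r=\infty$ the second term is omitted.*

*Proof.* Normalize so that $\|\nabla\Psi(0)\|_1=1$. For $0\le k\le r-2$, put

$$A_{i,k}=\max_{0\le a_1,\dots,a_k\le M}\big|D^{k+1}\Psi(0)[e_i,e_{a_1},\dots,e_{a_k}]\big|.$$

Let $\xi^s=\sum_{a=0}^M\varepsilon_{s,a}e_a$ for $s=1,\dots,k$, where the $\varepsilon_{s,a}$ are independent uniform signs. Then $\|\xi^s\|_\infty\le2$, and

$$D^{k+1}\Psi(0)[e_i,e_{a_1},\dots,e_{a_k}]=\mathbb E\Big(\varepsilon_{1,a_1}\cdots\varepsilon_{k,a_k}\,D^{k+1}\Psi(0)[e_i,\xi^1,\dots,\xi^k]\Big).$$

Consequently, by (3),

$$\sum_iA_{i,k}\le\mathbb E\sum_i\big|D^{k+1}\Psi(0)[e_i,\xi^1,\dots,\xi^k]\big|\le2^k.$$

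The numbers $T_i=\sum_kA_{i,k}R^k/k!$ therefore sum to at most $e^{2R}$. Choose $i\in I$ with $T_i\le2e^{2R}/M$.

Expand $\partial_i\Psi$ at $0$ to degree $r-2$. At the points $y$ in question, the Taylor polynomial is at most $T_i$. Since $\|y\|_\infty\le R$, the remainder is at most $e^RR^{r-1}/(r-1)!$, by (3) and (7). For $r=\infty$, the remainders tend to zero as the degree grows. Dividing by $\|\nabla\Psi(y)\|_1\ge e^{-R}$ gives (22). □

For $r=2$ we need a known fact.

**Lemma 5.** (see Alon, Babai and Itai [2]) *For every $\nu\ge1$, there are $\nu$ four-wise independent uniform signs on a uniform probability space with at most $8\nu^2$ points.*

**Theorem 2.** *Let $M=m+l\ge100N^2$ with $m\ge1$. Every deterministic $N$-step algorithm of order $r$ has, on some problem with $n=M+1$ and $z^*=0$ satisfying (a)–(c), an error at least equal to the left side of (4), (5) or (6), according as $r=2$, $3\le r<\infty$ or $r=\infty$.*

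*Proof.* First let $r\ge3$. Put

$$R=\tfrac18N^{-2/(r-1)}\quad(r<\infty),\qquad R=L/3\quad(r=\infty).$$

In both cases, the right side of (22) is at most $1/(16N^2)$. For finite $r$ it is at most $(2e^{3/8}/100+e^{1/4}/128)N^{-2}$, and for $r=\infty$ it equals $1/(16N^2)$.

Set $\alpha=R/2$ and $\gamma=\alpha/N$. At step $k$, apply Lemma 4 to $\Psi_k$ and the set of indices not yet used. Call the resulting index $i_k$, and select $a^k=\alpha e_{i_k}$.

All the vectors $a^s$ are nonnegative. Hence, for $y$ as in (A),

$$\langle a^k-a^s,p_{\Psi_k}(y)\rangle\le\alpha\,(p_{\Psi_k}(y))_{i_k}\le\frac{\alpha}{16N^2}=\frac\gamma{16N}.$$

The uniform distribution on $\{i_1,\dots,i_N\}$ verifies (B). Lemma 3 gives an error of at least $R/(8N)$, which is the lower bound in (5) or (6).

Now let $r=2$. Put

$$b=\min\Big\{N,\Big\lfloor\log_2\frac M{8N^2}\Big\rfloor\Big\},\qquad\nu=\lceil N/b\rceil.$$

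Then $b\ge\min\{N,L\}$ and $\nu\le\min\{N,2N/b\}$. Let $\omega_1,\dots,\omega_\nu$ be the signs of Lemma 5, defined on a space $\Omega$. The set $\{-1,1\}^b\times\Omega$ has at most $M$ elements. Label the $M$ coordinates by its elements $(\sigma,o)$, using each element at least once. For $j\le\nu$ and $c\le b$, let $\xi^{j,c}\in\mathbb R^M$ have the entry $\sigma_c\,\omega_j(o)$ at a coordinate labelled $(\sigma,o)$. There are at least $N$ such vectors.

A linear combination $Y$ of four-wise independent signs satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Hölder's inequality, $\mathbb E|Y|\ge(\mathbb EY^2/3)^{1/2}$. So, for any real coefficients $\lambda_{j,c}$,

$$\max_i\sum_{j,c}\lambda_{j,c}\xi_i^{j,c}=\max_o\sum_c\Big|\sum_j\lambda_{j,c}\omega_j(o)\Big|\ge\frac1{\sqrt3}\sum_c\|\lambda_{\cdot,c}\|_2\ge\frac{\|\lambda\|_1}{\sqrt{3\nu}}.\tag{23}$$

Set $\alpha=1/(128N\sqrt{3\nu})$ and $\gamma=\alpha/\sqrt{3\nu}$. At step $k$, consider the vectors $\pm\alpha\xi^{j,c}$ for the pairs $(j,c)$ not yet used. Select as $a^k$ one whose inner product with $p_{\Psi_k}(0)$ is smallest.

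Then $\langle a^k-a^s,p_{\Psi_k}(0)\rangle\le0$ for all $s>k$, including $s=N+1$. The points $y$ in (A) satisfy $\|y\|_\infty\le2\alpha$, so (7) gives

$$\langle a^k-a^s,p_{\Psi_k}(y)\rangle\le8\alpha^2=\frac\gamma{16N}.$$

Condition (B) follows from (23) and the minimax theorem. Lemma 3 gives an error of at least

$$\frac\gamma4=\frac1{1536\,\nu N}\ge\frac b{3072\,N^2}.\qquad\square$$

Theorems 1 and 2 prove (4)–(6). Table 1 lists the resulting exponents of $1/N$.

| order $r$ | 2 | 3 | 4 | 5 | 7 | $\infty$ |
|---|---|---|---|---|---|---|
| optimal exponent | $2$ | $2$ | $5/3$ | $3/2$ | $4/3$ | $1$ |

Table 1: Optimal exponents for $M\ge100N^2$, up to powers of $\log M$

**Remark 3.** For $M\ge100N^3$, the two sides of (6) agree up to an absolute constant. If also $\log M\le N$, so do the two sides of (4). In the first of these ranges, no MLF satisfying all the derivative bounds of (2) improves on (2) by more than a constant factor, whatever update rule is used.

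**Remark 4.** The algorithm of [7] uses (2) with the parameters $t^0\eta^k$, where $0<\eta<1$. By Proposition 1, its first $N$ steps have order $\infty$ with $t=t^0\eta^{N-1}$. Hence, for $M\ge100N^2$, any fixed way of computing an output from these steps has error at least $t^0\eta^{N-1}L/(24N)$ on some problem satisfying (a)–(c). The same is true for every other deterministic update of $u,v,z$. So no superlinear error bound can hold uniformly over such problems. This statement concerns a fixed number of steps, and does not address the asymptotic rate on one fixed problem.

**Remark 5.** The model counts exact minimizations, and does not count the work inside them. It does not cover MLFs with a proximal term in $x$, or the quadratic augmented Lagrangian for inequalities, which is not $C^2$. We have not determined the exact power of the logarithm in (5), or the optimal rates for $M<100N^2$.

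## References

[1] J.M. Aguirre, D.M. Ostrovskii, Entropy-smooth convex optimization cannot be accelerated, arXiv:2607.27476 (2026).

[2] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, *Journal of Algorithms*, **7** (1986), 567-583.

[3] A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, *SIAM Journal on Optimization*, **16** (2006), 697-725.

[4] G. Chen, M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM Journal on Optimization*, **3** (1993), 538-543.

[5] O. Güler, New proximal point algorithms for convex minimization, *SIAM Journal on Optimization*, **2** (1992), 649-664.

[6] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, *Journal of Complexity*, **31** (2015), 1-14.

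[7] S.X. He, Y.L. Zhao, A modified Lagrangian function algorithm for minimax problems with inequality constraints, *International Journal of Pure and Applied Mathematics*, **35** (2007), 277-290.

[8] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910 (2026).

[9] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina, Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization, arXiv:2609.21880 (2026).

[10] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

[11] R.A. Polyak, Smooth optimization methods for minimax problems, *SIAM Journal on Control and Optimization*, **26** (1988), 1274-1286.

[12] R.A. Polyak, Log-sigmoid multipliers method in constrained optimization, *Annals of Operations Research*, **101** (2001), 427-460.

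[13] T. Samakhoana, B. Grimmer, An elementary proof of the near optimality of LogSumExp smoothing, arXiv preprint (2025).

[14] P. Tseng, *On Accelerated Proximal Gradient Methods for Convex-Concave Optimization*, manuscript, University of Washington (2008).

[15] P. Tseng, D.P. Bertsekas, On the convergence of the exponential multiplier method for convex programming, *Mathematical Programming*, **60** (1993), 1-19.

[16] M.K. Warmuth, J. Liao, G. Rätsch, Totally corrective boosting algorithms that maximize the margin, In: *Proceedings of the 23rd International Conference on Machine Learning* (2006), 1001-1008.

[17] S. Yan, N. He, Bregman augmented Lagrangian method and its acceleration, arXiv:2002.06315 (2020).
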